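# Why Adapt When You Can Rank Once? Universal Rankings for Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ Learning-to-Defer ranks the experts once and serves every budget with a prefix of that ranking. Its guarantees concern the sum of the experts' individual costs, and leave open how much a single ranking loses in the final decision. We answer this for experts that are independent given one of $n$ states. Every such pool has a *universal ranking*: any fully adaptive consultation strategy can be simulated by reading this ranking from the top and stopping. Under every state, each output has at most $1+\varepsilon$ times its original probability, and the expected cost grows by a factor $O_\varepsilon(n^2)$. The ranking does not depend on the budget, the prior, the loss or the strategy. The factor does not depend on the number of experts, their fees or the error level. We prove that order $n^2$ is necessary, even for a ranking tailored to one strategy, and that a polynomial dependence on $1/\varepsilon$ is unavoidable. If a small additive error is allowed, a Top-$k$ prefix consulted in one batch simulates every strategy with a fixed budget, at $\tilde O(n)$ times that budget.

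## 1 Introduction

Learning-to-Defer (L2D) lets a model pay for an expert's opinion on difficult queries. Montreuil, Carlier, Ng and Ooi (2025) extend it to several experts with an attractive design: learn one ranking, and serve each budget with a prefix. They prove that a surrogate independent of $k$ recovers the $k$ experts of lowest individual expected cost.

The purpose of consulting several experts, however, is the decision made from all their answers. Two things can go wrong.

First, individual costs ignore complementarity. Take three labels with prior $(0.40,0.35,0.25)$ and $J$ experts with equal fees. All but one answer 1 when the label is 1, and 2 otherwise. The remaining expert answers 3 when the label is 3, and 1 otherwise. It is the least accurate, so it is ranked last, and every proper prefix has error at least $0.25$ under any aggregation rule. Yet two experts suffice for zero error.

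Second, any ranking commits in advance, whereas a physician chooses the second specialist after reading the first report. Montreuil et al. embed cascades in their framework, but the embedding covers stopping rules that depend on the query alone. It does not cover decisions that depend on the purchased answers.

This leaves the question behind the design open. *Is there one ranking that competes with every way of consulting the experts, for every budget and every loss?* We show that there is, and we determine its price as a function of the number of states.

Our contributions are:

**(i)** A **universal ranking** along which every adaptive strategy is simulated with relative error $\varepsilon$, at $O_\varepsilon(n^2)$ times its expected cost (Theorem 4.1). The ranking is computable in polynomial time when the answer probabilities are positive.

**(ii)** **Lower bounds** showing that the factor $n^2$ and a power of $1/\varepsilon$ are both necessary (Theorem 4.7).

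**(iii)** A **$k$-independent convex surrogate** whose excess risk controls the final decision, relative to the best adaptive strategy (Corollary 4.8).

**(iv)** A **one-batch guarantee** for Top-$k$ prefixes, with a factor that is linear in $n$ up to logarithms (Theorem 5.1).

## 2 Related Work

**Learning-to-Defer.** The framework is due to Madras et al. (2018). Consistent surrogates were given by Mozannar and Sontag (2020) and, for two-stage routing among several experts, by Mao et al. (2023). Montreuil et al. (2025) introduce Top-$k$ deferral and its variant Top-$k(x)$, which chooses the prefix length from the query. Their cardinality loss evaluates the aggregated decision, but only among prefixes of a ranking that is already fixed.

**Sequential Design and Comparison of Experiments.** Adaptive choice of tests goes back to Chernoff (1959). Naghshvar and Javidi (2013) quantify the gains from stopping and from adaptivity, for repeatable tests as the error tends to zero. Gan et al. (2021) give approximation algorithms for fixed-order and adaptive identification with repeatable tests. Kazemi et al. (2025) show that interaction saves only a constant factor in fixed-length binary testing, using the Hellinger divergences of order $\lambda$ that we also use. Golovin and Krause (2011) obtain an $\Omega(n/\log n)$ adaptivity gap from binary search.

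Our notion of simulation is a relative-error form of the comparisons of Blackwell (1953) and Le Cam (1964). Liang et al. (2022) find, under conditions on a Gaussian prior, an allocation of attention that is optimal across decision problems. Li and Liu (2026) reproduce stopping policies for one repeated experiment from samples of another. Their cost is governed by ratios of KL divergences, with an instance-dependent remainder.

**Stochastic Covering.** The closest technique is that of Ghuge et al. (2022), who build on H. Jiang et al. (2020). They construct one order that is competitive for reaching every target with a sum of independent nonnegative rewards. We take three ideas from this line of work: doubling budgets, a critical scale, and comparing the items chosen only by the adaptive policy with those chosen only by the fixed order. The recursion in Lemma 4.5, which settles a constant fraction of the demands at a time, follows an idea from stable committee selection (Z. Jiang et al., 2020).

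**Gap.** To our knowledge, no earlier result gives one order of non-repeatable experts that reproduces the output law of every adaptive strategy at an instance-independent cost. Covering results do not imply this. The relevant rewards are signed log-likelihood ratios, they depend on the unknown state, and the simulation must respect arbitrarily small probabilities.

## 3 Preliminaries

Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change between statements.

**Experts.** Fix a query $x$, on which everything below may depend. An unknown state $Y$ lies in $[n]$, with $n\ge2$. Expert $j\in[J]$ charges a fee $\beta_j>0$ and returns an answer $M_j$ from a finite set. Given $Y=y$, the answers are independent with laws $p_{jy}$, as in Dawid and Skene (1979). We write $\mathbb P_y$ and $\mathbb E_y$ for this conditional law, and $\beta(A)=\sum_{j\in A}\beta_j$. The laws and fees form the *pool*. The pool is *positive* if every $p_{jy}(m)$ is positive.

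The state may be the label, or the label together with a hidden variable that explains dependence among experts. Some restriction on dependence is needed. If one expert names the only reliable expert and all others guess, then two adaptive consultations give zero error, while any fixed order needs $\Omega(J)$.

**Strategies.** A *strategy* $T$ consults experts one at a time, each at most once. It chooses the next expert from the earlier answers and a private random seed. It eventually stops and returns an output from a finite set, having paid $\operatorname{cost}(T)$ in fees.

A *cascade along a ranking* $\sigma$ is a strategy that consults $\sigma(1),\sigma(2),\dots$ in this order. Only its stopping time and output depend on the answers. A *batch policy*, such as Top-$k$ or Top-$k(x)$, fixes the consulted set before seeing any answer.

**Definition 3.1 (Simulation).** A strategy $S$ *$(\varepsilon,\delta)$-simulates* $T$ if, for every state $y$ and every set $E$ of outputs,
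$$\mathbb P_y(S\in E)\le(1+\varepsilon)\,\mathbb P_y(T\in E)+\delta .$$
When $\delta=0$, we say that $S$ *$\varepsilon$-simulates* $T$.

An $\varepsilon$-simulation has at most $1+\varepsilon$ times the risk of $T$, for every prior and every nonnegative loss. It therefore preserves false-alarm rates, abstention rates and the probabilities of rare costly mistakes all at once.

## 4 One Ranking for Every Strategy

### 4.1 From Top-$k$ Selection to Universal Rankings

**Theorem 4.1 (Universal Ranking).** *For every pool and every $\varepsilon\in(0,1]$ there is a ranking $\sigma$ with the following property. Every strategy $T$ is $\varepsilon$-simulated by a cascade $S$ along $\sigma$ such that, for all $y$,*
$$\mathbb E_y\operatorname{cost}(S)\le\Gamma\,\mathbb E_y\operatorname{cost}(T),\qquad 
\Gamma=C\Big(\frac{n^2}{\varepsilon^2}+\frac{n\log n\,\log(n/\varepsilon)}{\varepsilon^3}\Big).$$
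*For a positive pool with rational entries, $\sigma$ is computed deterministically in polynomially many arithmetic operations, counting powers and logarithms as single operations.*

We prove Theorem 4.1 in Appendix A.6. The output of $T$ may be its entire transcript. In that case the cascade produces answers for experts it never consulted, with nearly the correct law under the unknown state.

The next two subsections give the construction. They assume a positive pool and a deterministic $T$; Appendix A.6 removes both assumptions.

### 4.2 The Stopping Rule

A *leaf* $\tau$ of $T$ is a complete transcript, consisting of the consulted experts and their answers $\tau_j$. In set operations, $\tau$ denotes its set of experts. After observing the answers $M_A$ of a set $A$,
$$\mathbb P_z(\tau\mid M_A)=\prod_{j\in\tau\cap A}\mathbf 1\{M_j=\tau_j\}\prod_{j\in\tau\setminus A}p_{jz}(\tau_j).$$
The cascade cannot sample from this law, because it does not know the state. It does hold the answers in $A\setminus\tau$, which the leaf does not use. We let these answers compensate for the missing ones, through a mixture of likelihood ratios in the style of Robbins (1970).

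**Definition 4.2 (Simulating Cascade).** Let $L_z(I)=\prod_{j\in I}p_{jz}(M_j)$, and set
$$W^z_A(\tau)=\mathbb P_z(\tau\mid M_A)\Big(1+\frac\varepsilon2+\frac{\varepsilon}{2n}\sum_{y}\frac{L_y(A\setminus\tau)}{L_z(A\setminus\tau)}\Big),\tag{1}$$
$$q_A(\tau)=\min_zW_A^z(\tau),\qquad Q_A=\sum_\tau q_A(\tau).$$
The cascade stops at the first prefix $A$ with $Q_A\ge1$. It draws a leaf from $q_A/Q_A$ and returns the output of $T$ at that leaf.

For the analysis, fix the true state $y$, and let $\tau$ be the leaf that $T$ reaches on the full answer vector. The evidence of expert $j$ against state $z$ is $\ell_{jz}=\log\big(p_{jy}(M_j)/p_{jz}(M_j)\big)$. Define the *unseen* and *spare* evidence
$$U_z=\sum_{j\in\tau\setminus A}\ell_{jz},\qquad V_z=\sum_{j\in A\setminus\tau}\ell_{jz}.$$
With $b=\log(3n/\varepsilon)$, the *deficit* of $A$ is
$$D_A=\min\Big\{1,\ \max_z\big(U_z-(V_z-b)_+\big)\Big\}.$$
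The term $z=y$ shows that $D_A\ge0$.

**Lemma 4.3 (Validity and Stopping).** *Along any ranking, the cascade of Definition 4.2 $\varepsilon$-simulates $T$. Moreover, $\mathbb E_y[D_A\mid M_A]\le\varepsilon/3$ implies $Q_A\ge1$.*

We prove Lemma 4.3 in Appendix A.1. Since validity holds for every ranking, it remains to find cheap sets whose deficit is small for every strategy.

### 4.3 Building the Ranking

We measure evidence at scale $1/\lambda$ by
$$r_{jz}(\lambda)=1-\mathbb E_y\,e^{-\lambda\ell_{jz}}=1-\sum_mp_{jy}(m)^{1-\lambda}p_{jz}(m)^{\lambda},$$
suppressing $y$ in the notation. On $[0,1]$ this function is concave, takes values in $[0,1]$, and vanishes at both ends. Comparing it with its chords to $0$ and to $1$ gives
$$r_{jz}(\mu)\le2\,r_{jz}(\lambda)\qquad\text{for }0<\lambda\le\tfrac12,\ \ 0<\mu\le2\lambda.\tag{2}$$

The first block handles moderate evidence. For each pair of states, either the block separates them robustly or the remaining experts say little about them.

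**Lemma 4.4 (Separating Block).** *Let $B>0$, $v\in(0,1]$ and $R\ge1$. One can compute a set $A^{\rm sep}$ with $\beta(A^{\rm sep})\le8n(R+2)B/v$, and a symmetric labeling of the pairs of states as open or closed, such that every pair $(y,y)$ is open and:*

*(a) every $j\notin A^{\rm sep}$ satisfies*
$$\kappa_j:=\sum_m\max_{(y,z)\ \rm open}\Big(\sqrt{p_{jy}(m)}-\sqrt{p_{jz}(m)}\Big)^2\le\frac{v\beta_j}{B};$$

*(b) if $(y,z)$ is closed and $\beta(I)\le B$, then $\sum_{j\in A^{\rm sep}\setminus I}r_{jz}(1/2)\ge(R-1)/2$.*

The second block handles arbitrarily strong evidence. Each alternative $z$ needs its own scale, and treating the alternatives separately would lose a further factor of at least $n$. We choose the scales jointly.

Fix $y$ and $d\ge1$. A *demand* is a pair $i=(z,t)$ with $z\ne y$ and $0\le t\le\lceil\log_2n\rceil$. It has weight $w_i=2^{-t}$ and target $d_i=d(t+1)$, and we write $r_{ji}=r_{jz}$.

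**Lemma 4.5 (Scale Block).** *Let $B,\eta>0$. One can compute a set $A^y$ with $\beta(A^y)\le CndB/\eta$, scales $\lambda_i\in(0,\frac12]$, and numbers $a_{ji}\ge0$ vanishing for $j\notin A^y$, such that:*

*(a) $\sum_iw_ia_{ji}\le\eta\beta_j/B$ for every $j$;*

*(b) $\sum_iw_ir_{ji}(\lambda_i)\le\eta\beta_j/B$ for every $j\notin A^y$;*

*(c) if $\lambda_i<\frac12$, then $\sum_ja_{ji}\ge d_i$ and $a_{ji}\le2r_{ji}(\lambda_i)$ for all $j$.*

Together the two blocks control the deficit.

**Proposition 4.6 (Deficit Bound).** *Let $B>0$, $\eta\in(0,1]$ and $\theta\in(0,\frac14]$. One can compute a set $\operatorname{Block}(B,\eta,\theta)$ of total fee at most*
$$CB\Big(\frac{n^2\log(1/\theta)}{\eta}+\frac{n\log n\,\big(b+\log(n/\theta)\big)}{\eta^2}\Big)$$
*with the following property. For every superset $A$ of it, every $T$ and every $y$, there are a random variable $\Xi\ge0$ and an event $F$ such that*
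$$D_A\le\Xi+\mathbf 1_F\ \text{ on }\{\operatorname{cost}(T)\le B\},\qquad \mathbb E_y[\Xi\mid M_A]\le\eta,\qquad\mathbb P_y(F\mid\tau)\le\theta .$$

We prove these three results in Appendices A.3–A.5. The bound on $\Xi$ holds for every value of the observed answers, while $F$ can be made rare at logarithmic cost. These two features keep the expected cost free of any dependence on $J$.

**The ranking.** Let $B_i=2^i\min_j\beta_j$, and let $i^*\ge0$ be the least index with $B_{i^*}\ge\beta([J])$. Put $A_{i^*}=[J]$ and, for $0\le i<i^*$,
$$A_i=\bigcup_{l,t\ge0,\ l+t\le i}\operatorname{Block}\Big(B_l,\ \frac{\varepsilon}{12(t+1)^2},\ 4^{-t-1}\Big).\tag{3}$$
The ranking $\sigma$ lists $A_0$, then $A_1\setminus A_0$, and so on.

### 4.4 Optimality

**Theorem 4.7 (Lower Bounds).** *The following hold with unit fees.*

*(a) For every $n\ge2$ and $\Lambda\ge1$, there are a pool and a strategy $T$ for guessing the state, with $\mathbb E_y\operatorname{cost}(T)\le5$ for all $y$, such that the following holds under the uniform prior. Every cascade whose error probability is at most $\Lambda$ times that of $T$ has expected cost at least $n(n-1)/16$. Its ranking may be random and may depend on $T$.*

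*(b) For $n=3$, any factor $\Gamma$ for which Theorem 4.1 holds satisfies $\Gamma=\Omega(\varepsilon^{-1/6})$ as $\varepsilon\to0$.*

We prove Theorem 4.7 in Appendix A.7. For every fixed $\varepsilon$, the optimal factor is therefore $\Theta(n^2)$. In the worst case, serving all strategies and losses with one ranking costs only a constant factor more than serving a single classification task.

### 4.5 A Surrogate Independent of $k$

Let $Y$ be the label, and let training samples $(X,Y,M_1,\dots,M_J)$ follow a law $P$. Fit softmax models $\hat p(y\mid x)$ and $\hat p_j(m\mid x,y)$ with the surrogate
$$\Phi=-\log\hat p(Y\mid X)-\sum_j\log\hat p_j(M_j\mid X,Y).$$
It is convex in the scores and involves neither $k$, the fees, nor the task loss. Let $\Delta=\mathbb E\Phi-H(Y,M\mid X)$, where $H$ is conditional entropy. Under conditional independence, $\Delta$ is the excess surrogate risk over all measurable scores. Otherwise it also includes the error of that assumption.

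Let $\sigma_x$ be the ranking of Theorem 4.1 for the fitted pool at $x$. For a loss $\psi$ with values in $[0,1]$ and a price $\gamma\ge0$, put $\mathcal R_\gamma(T)=\mathbb E[\psi(T,Y)+\gamma\operatorname{cost}(T)]$, where $T$ may depend on $X$.

**Corollary 4.8 (Learning Guarantee).** *For any $\psi$ and $\gamma$, let $\hat S$ be the cascade along $\sigma_x$ that is optimal at price $\gamma/\Gamma$ under the fitted model. Then*
$$\mathcal R_{\gamma/\Gamma}(\hat S)\le(1+\varepsilon)^2\inf_T\mathcal R_\gamma(T)+\frac{12\big(1+\gamma\beta([J])\big)}{\varepsilon}\,\Delta .$$

We prove Corollary 4.8 in Appendix A.8. The factor $\Gamma$ applies only to the fees. Changing the loss or the price changes the stopping and output rules, but neither the model nor the ranking.

## 5 Top-$k$: Consulting the Prefix in One Batch

Theorem 4.1 needs a stopping rule that sees the answers. Suppose $n=2$, and each of $J$ unit-fee experts reveals the state with probability $1/2$ and otherwise abstains. Under the uniform prior, a cascade attains error $2^{-J-1}$ at expected cost at most 2. A batch of random size $k$ has error at least $\mathbb E\,2^{-k-1}\ge2^{-\mathbb Ek-1}$, so even a $1$-simulation needs $\mathbb Ek\ge J-1$.

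An additive error removes this obstacle and lowers the price.

**Theorem 5.1 (Universal Top-$k$ Prefixes).** *For every pool and all $\varepsilon,\delta\in(0,\frac12)$ there is a ranking with the following property. For every $B>0$ it has a prefix of total fee at most*
$$\frac{C\,n\log n\,\log(n/\delta)}{\varepsilon^2}\,B$$
*such that every strategy whose cost never exceeds $B$ is $(\varepsilon,\delta)$-simulated by a batch policy consulting that prefix. The factor multiplying $B$ cannot in general be less than $n-1$.*

We prove Theorem 5.1 in Appendix A.9. With unit fees and fixed $\varepsilon,\delta$, the top $\tilde O(nk)$ experts of one ranking can stand in for any $k$ adaptively chosen experts, for all $k$ at once.

## 6 Conclusion

For conditionally independent experts, one ranking competes with every consultation strategy, for every prior, loss and budget. The optimal price is $\Theta(n^2)$ for a cascade with fixed relative error, and $\tilde\Theta(n)$ for a single batch with fixed additive error. The ranking must account for complementarity, and relative-error guarantees require stopping on the answers.

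The results are theoretical, and we have not optimized the constants. The optimal exponent of $1/\varepsilon$ remains open between $1/6$ and $3$. The cascade in Corollary 4.8 is defined by backward induction, which we do not claim is efficient for large $n$.

## A Appendix

### A.1 Proof of Lemma 4.3

**Validity.** Fix a state $z$ and a leaf $\tau$. When expert $j$ is appended to $A$, only one of the two factors in (1) changes.

- If $j\in\tau$, the term $p_{jz}(\tau_j)$ in the first factor becomes $\mathbf 1\{M_j=\tau_j\}$.
- If $j\notin\tau$, the $y$-th ratio in the second factor is multiplied by $p_{jy}(M_j)/p_{jz}(M_j)$.

Under $\mathbb P_z$, both changes preserve the conditional mean. Hence $W_A^z(\tau)$ is a nonnegative martingale along the ranking, with initial value $(1+\varepsilon)\mathbb P_z(\tau)$.

At $A=[J]$, the leaf compatible with the answers has $q_A\ge1$, so the cascade always stops. When it stops, it draws $\tau$ with probability $q_A(\tau)/Q_A\le W_A^z(\tau)$. By optional stopping, its total probability of drawing $\tau$ under $\mathbb P_z$ is at most $(1+\varepsilon)\mathbb P_z(\tau)$. Sum over the leaves with output in $E$.

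**Stopping.** For a compatible leaf, $\mathbb P_z(\tau\mid M_A)=\mathbb P_y(\tau\mid M_A)e^{-U_z}$. Since $\varepsilon\le1$, the second factor in (1) is at least
$$\max\Big\{1+\frac\varepsilon2,\ \frac{\varepsilon}{2n}e^{V_z}\Big\}\ge\Big(1+\frac\varepsilon2\Big)e^{(V_z-b)_+}.$$
Using $e^{-u}\ge1-\min\{1,u\}$, we obtain
$$Q_A\ge(1+\varepsilon/2)\big(1-\mathbb E_y[D_A\mid M_A]\big).$$
Finally, $(1+\varepsilon/2)(1-\varepsilon/3)\ge1$. ∎

### A.2 Bounds on Spare and Unseen Evidence

Fix $y$, $A$ and a deterministic $T$.

**Lemma A.1 (Spare Evidence).** *Let $\lambda\in(0,\frac12]$ and $s\in\mathbb R$, both possibly depending on $\tau$. Then*
$$\mathbb P_y(V_z\le s\mid\tau)\le\exp\Big(\lambda s-\sum_{j\in A\setminus\tau}r_{jz}(\lambda)\Big).$$

*Proof.* Reaching a given leaf depends only on the answers of its own experts. Conditionally on that leaf, the other answers keep their product law. Thus $\mathbb E_y[e^{-\lambda V_z}\mid\tau]=\prod_{j\in A\setminus\tau}(1-r_{jz}(\lambda))$. Apply Markov's inequality. ∎

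Given $B$, let $N$ be the set of experts outside $A$ that $T$ consults while its cumulative cost, including the current fee, is at most $B$. Put $\bar U_z=\sum_{j\in N}\ell_{jz}$. Then $\beta(N)\le B$ always, and $\bar U_z=U_z$ on $\{\operatorname{cost}(T)\le B\}$.

**Lemma A.2 (Unseen Evidence).** *For every value of $M_A$, the following hold.*

*(a) For $\lambda\in(0,\frac12]$,*
$$\mathbb P_y(\lambda\bar U_z>1\mid M_A)\le20\,\mathbb E_y\Big[\sum_{j\in N}r_{jz}(\lambda)\,\Big|\,M_A\Big].$$

*(b) If $A$ contains the set $A^{\rm sep}$ of Lemma 4.4 for the parameters $B,v,R$, then*
$$\mathbb E_y\Big[\min\big\{1,\max_{z:(y,z)\ \rm open}\bar U_z\big\}\,\Big|\,M_A\Big]\le24\sqrt{v\log n}.$$

*Proof.* All expectations are conditional on $M_A$, and all sums run over $j\in N$. Put $\zeta_{jz}=e^{-\lambda\ell_{jz}}-1$ and $r_{jz}=r_{jz}(\lambda)$. For $j\notin A$,
$$\mathbb E\zeta_{jz}=-r_{jz},\qquad\mathbb E\zeta_{jz}^2=2r_{jz}(\lambda)-r_{jz}(2\lambda)\le2r_{jz}.$$
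Each expert enters $N$ before its answer is seen. So $G_z=\sum(\zeta_{jz}+r_{jz})$ is a sum of martingale differences, taken in the order of consultation. Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-\frac12$,
$$\sum\zeta_{jz}^2\le\tfrac14\quad\Longrightarrow\quad\lambda\bar U_z\le|G_z|+\sum r_{jz}+\sum\zeta_{jz}^2.\tag{4}$$

(a) Let $\bar r=\mathbb E\sum r_{jz}$. By (4), $\lambda\bar U_z>1$ forces one of the events $\sum\zeta_{jz}^2>\frac14$, $\sum r_{jz}>\frac14$ or $|G_z|>\frac12$. By Markov's and Chebyshev's inequalities, their probabilities are at most $8\bar r$, $4\bar r$ and $8\bar r$.

(b) Take $\lambda=\frac12$, and let all maxima run over $z$ with $(y,z)$ open. Then $\mathbb E\max_z\zeta_{jz}^2\le\kappa_j$ and $r_{jz}\le\kappa_j/2$. Lemma 4.4(a) gives $\sum\kappa_j\le v$. Whether or not the condition in (4) holds,
$$\min\{1,\bar U_z\}\le2|G_z|+2\sum r_{jz}+8\sum\zeta_{jz}^2 .$$
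The expectation in (b) is therefore at most $2\,\mathbb E\max_z|G_z|+9v$.

We use the following standard inequality (see Pinelis, 1994). For martingale differences $\xi_t\in\mathbb R^n$ and $p\ge2$,
$$\mathbb E\Big\|\sum_t\xi_t\Big\|_p^2\le(p-1)\sum_t\mathbb E\|\xi_t\|_p^2 .$$
With $p=2+2\log n$ we have $\|\cdot\|_\infty^2\le\|\cdot\|_p^2\le e\|\cdot\|_\infty^2$. Also $\mathbb E\max_z(\zeta_{jz}+r_{jz})^2\le4\kappa_j$. Hence $\mathbb E\max_zG_z^2\le4e(1+2\log n)v$. The claim follows from $n\ge2$ and $v\le1$. ∎

### A.3 Proof of Lemma 4.4

We first prove an analogue of the elliptical potential lemma (see Abbasi-Yadkori et al., 2011). A Gaussian kernel removes the usual logarithm of the number of steps.

**Lemma A.3 (Potential Bound).** *Let $f_1,f_2,\dots:[n]\to\mathbb R$ be a finite sequence, and let $\operatorname{dist}_t(y,z)=\sum_{s\le t}(f_s(y)-f_s(z))^2$. If the pairs $(y_t,z_t)$ satisfy $\operatorname{dist}_t(y_t,z_t)\le R$ for all $t$, then*
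$$\sum_t\big(f_t(y_t)-f_t(z_t)\big)^2\le8nR .$$

*Proof.* Let $K_t(y,z)=\exp(-\operatorname{dist}_t(y,z)/(2R))$. For a standard Gaussian $g$, let $\Theta$ be the diagonal unitary matrix with entries $\exp(\mathrm i\,gf_t(y)/\sqrt R)$. Then $K_t=\mathbb E[\Theta K_{t-1}\Theta^*]$. Since $K_0$ is the all-ones matrix, every $K_t$ is positive semidefinite with unit diagonal. Hence $\varphi_t=\log\det(I+K_t)$ lies in $[0,n\log2]$, by Hadamard's inequality.

If $y_t=z_t$, the $t$-th term of the sum is zero, and $\varphi_t\ge\varphi_{t-1}$ by concavity of $\log\det$.

Otherwise, for a positive definite Hermitian matrix $H$, let $H'$ be its principal submatrix on $\{y_t,z_t\}$. The function $H\mapsto\log\det H-\log\det H'$ is the log-determinant of a Schur complement. It is concave, because the Schur complement is matrix concave and $\log\det$ is increasing and concave. It is also invariant under conjugation by $\Theta$. Jensen's inequality gives
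$$\varphi_t-\varphi_{t-1}\ge\log\frac{4-e^{-\operatorname{dist}_t(y_t,z_t)/R}}{4-e^{-\operatorname{dist}_{t-1}(y_t,z_t)/R}}\ge\frac{(f_t(y_t)-f_t(z_t))^2}{4eR}.$$
The last step uses that $\log(4-e^{-u})$ has derivative at least $1/(4e)$ on $[0,1]$. Sum over $t$ and use $4e\log2<8$. ∎

**Construction.** Start with $A^{\rm sep}=\emptyset$ and $\operatorname{dist}\equiv0$. A pair is open while its distance is below $R$, and $\kappa_j$ is computed from the currently open pairs. While some $j\notin A^{\rm sep}$ has $\kappa_j>v\beta_j/B$, add it and put $\omega_j=v\beta_j/(B\kappa_j)<1$. Then increase every distance $\operatorname{dist}(y,z)$ by
$$\omega_j\sum_m\Big(\sqrt{p_{jy}(m)}-\sqrt{p_{jz}(m)}\Big)^2=2\omega_j\,r_{jz}(1/2)\le2 .$$
Property (a) is the termination condition.

**Cost.** Apply Lemma A.3 to the functions $y\mapsto\sqrt{\omega_jp_{jy}(m)}$, one for each selected $j$ and each answer $m$, in order of selection. For each function, use the open pair that attains the maximum in $\kappa_j$. Its distance stays below $R+2$ during that step. Therefore
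$$\frac vB\,\beta(A^{\rm sep})=\sum_{j\in A^{\rm sep}}\omega_j\kappa_j\le8n(R+2),$$
where each $\kappa_j$ is taken at the time of selection.

**Property (b).** The increments that a closed pair received while it was open sum to at least $R$. The increment from expert $j$ is at most $\omega_j\kappa_j=v\beta_j/B$, so experts in $I$ account for at most $1$ in total. Each remaining increment is at most $2r_{jz}(1/2)$. ∎

### A.4 Proof of Lemma 4.5

For a set $\mathcal I$ of demands, let $\operatorname{size}(\mathcal I)=\sum_{i\in\mathcal I}w_id_i$. The size of all demands together is at most $4nd$.

Choose an integer $G\ge1$ with $\sum_jr_{jz}(2^{-G})<1$ for all $z$. If $p_{\min}$ is the smallest answer probability, then $r_{jz}(\lambda)\le\lambda\log(1/p_{\min})$. So $G=1+\lceil\log_2(1+J\log(1/p_{\min}))\rceil$ suffices.

**One run.** A run takes a set $\mathcal I$ of demands, a rate $\rho>0$, and positions $g_i\in\{0,\dots,G\}$. It starts with no selected experts and all $a_{ji}=0$. Demand $i$ is *met* if $g_i=0$ or $\sum_ja_{ji}\ge d_i$. While some unselected $j$ has
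$$s_j:=\sum_{i\ \rm unmet}w_i\,r_{ji}(2^{-g_i})>\rho\beta_j,$$
select it, and set $a_{ji}=(\rho\beta_j/s_j)\,r_{ji}(2^{-g_i})$ for every unmet $i$. At the end of the run:

1. Each selected $j$ has $\sum_iw_ia_{ji}=\rho\beta_j$ and $a_{ji}\le r_{ji}(2^{-g_i})$.
2. Each unselected $j$ has $s_j\le\rho\beta_j$.
3. Each demand has $\sum_ja_{ji}\le d_i+1\le2d_i$. By item 1, the selected experts cost at most $2\operatorname{size}(\mathcal I)/\rho$.
4. A demand at position $0$ is met, and a demand at position $G$ is unmet.

**One phase.** Perform $10G$ separate runs at the same rate, starting with all positions at $0$. After each run, move every met demand up by one and every unmet demand down by one. By item 4, positions stay in $\{0,\dots,G\}$.

An ordered pair of runs *pins* demand $i$ if $i$ is met in the first at a position $g$, and unmet in the second at a position $g'\le g+1$. Equivalently, the first run moves $i$ up across an edge of the path $0,\dots,G$, and the second moves it down across the same edge or a lower one.

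Fix $i$. For each edge $e$, let $c_e$ be the smaller of its numbers of upward and downward crossings. These two numbers differ by one on the edges between the initial and final positions, and agree elsewhere. Hence $\sum_ec_e\ge9G/2$. The number of pairs that pin $i$ is at least
$$\sum_{e'\le e}c_ec_{e'}\ge\frac12\Big(\frac{9G}2\Big)^2\ge\frac{(10G)^2}{10}.$$
By averaging, some pair of runs pins demands of total size at least $\operatorname{size}(\mathcal I)/10$.

Choose such a pair, and add the experts selected in both runs to $A^y$. For each pinned demand, set $\lambda_i=2^{-g'}$ and keep the numbers $a_{ji}$ from the first run. An unmet demand has $g'\ge1$, so $\lambda_i\le\frac12$. If $\lambda_i<\frac12$, then $g\ge g'-1\ge1$, so $\sum_ja_{ji}\ge d_i$. Also $2^{-g}\le2\lambda_i$, so item 1 and (2) give $a_{ji}\le2r_{ji}(\lambda_i)$. This proves (c).

**Recursion.** Remove the pinned demands and repeat. Phase $\nu=0,1,\dots$ uses the rate $\rho_\nu=0.95^\nu\eta/(20B)$, so $\sum_\nu\rho_\nu\le\eta/B$. Summing item 1 over the first runs of the chosen pairs gives (a). Summing item 2 over the second runs gives (b).

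The size remaining before phase $\nu$ is at most $0.9^\nu\cdot4nd$. By item 3,
$$\beta(A^y)\le\sum_{\nu\ge0}\frac{16\cdot0.9^\nu nd}{\rho_\nu}=\frac{6080\,ndB}{\eta}.$$
Every demand has size at least $d/(2n)$, so there are $O(\log n)$ phases. ∎

### A.5 Proof of Proposition 4.6

Set
$$v=\frac{\eta^2}{48^2\log n},\qquad R=2b+3+2\log\frac{2n}\theta,\qquad d=4\log\frac{60}\theta,\qquad\eta'=\frac\eta{44}.$$
The block is $A^{\rm sep}\cup\bigcup_yA^y$, where Lemma 4.5 is applied with $\eta'$. The two lemmas give the stated fee. Fix a superset $A$, a deterministic $T$ and a state $y$.

**Few demands are hit.** Say that demand $i=(z,t)$ is *hit* if
$$\lambda_i\bar U_z>1\qquad\text{or}\qquad\sum_{j\in\tau}a_{ji}>d_i/2 .$$
Both conditions are determined by $\tau$.

By Lemmas A.2(a) and 4.5(b), the demands satisfying the first condition have expected total weight at most $20\eta'$, conditionally on $M_A$. On $\{\operatorname{cost}(T)\le B\}$, Lemma 4.5(a) bounds the weight of those satisfying the second by
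$$\sum_i\frac{2w_i}{d_i}\sum_{j\in\tau}a_{ji}\le2\eta' .$$
Let $\mathcal H$ be the event that $\operatorname{cost}(T)\le B$ and the hit demands have total weight at least 1. Then $\mathbb P_y(\mathcal H\mid M_A)\le22\eta'=\eta/2$.

**Definition of $\Xi$ and $F$.** Put
$$\Xi=\mathbf 1_{\mathcal H}+\min\Big\{1,\max_{z:(y,z)\ \rm open}\bar U_z\Big\}.$$
By Lemma A.2(b), $\mathbb E_y[\Xi\mid M_A]\le\eta$. Let $F$ be the event that $\operatorname{cost}(T)\le B$, that $\mathcal H$ fails, and that $V_z<U_z+b$ for some closed pair $(y,z)$.

Suppose $\operatorname{cost}(T)\le B$ and neither $\mathcal H$ nor $F$ occurs. Then closed pairs contribute nonpositive terms to $D_A$, and each open pair contributes at most $U_z=\bar U_z$. Hence $D_A\le\Xi+\mathbf 1_F$ on $\{\operatorname{cost}(T)\le B\}$.

**Probability of $F$.** Condition on a leaf of cost at most $B$ on which $\mathcal H$ fails. By Lemmas 4.4(b) and A.1, every closed pair satisfies
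$$\mathbb P_y(V_z\le2b+2\mid\tau)\le e^{\,b+1-(R-1)/2}=\frac{\theta}{2n}.\tag{5}$$

Fewer than $2^t$ demands with second coordinate $t$ are hit. In particular, no demand $(z,0)$ is hit. Let $t(z)$ be the largest $t$ such that none of $(z,0),\dots,(z,t)$ is hit. At most $2^{t+1}$ states have $t(z)=t$. For $t<\lceil\log_2n\rceil$ this is because $(z,t+1)$ is hit, and for the largest $t$ it is because $2^t\ge n$.

For $i=(z,t(z))$ we have $U_z\le1/\lambda_i$. If $\lambda_i<\frac12$, Lemma 4.5(c) gives $\sum_{j\in A\setminus\tau}r_{jz}(\lambda_i)\ge d_i/4$. Lemma A.1 then yields
$$\mathbb P_y(V_z\le2/\lambda_i\mid\tau)\le e^{\,2-d(t(z)+1)/4}.\tag{6}$$
The bounds (6) sum to at most $e^2\sum_{t\ge0}(\theta/30)^{t+1}\le\theta/2$. The bounds (5) also sum to at most $\theta/2$.

Suppose none of these events occurs, and let $(y,z)$ be closed. If $\lambda_i=\frac12$, then $U_z\le2$ and $V_z>2b+2\ge U_z+b$. Otherwise $V_z$ exceeds both $2b$ and $2/\lambda_i$, so $V_z>b+1/\lambda_i\ge U_z+b$. Thus $F$ does not occur, and $\mathbb P_y(F\mid\tau)\le\theta$. ∎

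### A.6 Proof of Theorem 4.1

**Reduction.** First let the pool be positive, and let $\sigma$ be given by (3). The ranking does not depend on $T$, and both conclusions are linear in the law of the seed of $T$. The cascade may therefore draw that seed first, so we assume $T$ is deterministic. If $T$ consults nobody, the cascade copies it. Otherwise $\operatorname{cost}(T)\ge B_0$ always, and we use Definition 4.2. By Lemma 4.3, only the cost remains to be bounded.

**Cost of the prefixes.** The block indexed by $(l,t)$ in (3) costs at most $K'(t+1)^5B_l$, where
$$K'=C\Big(\frac{n^2}\varepsilon+\frac{n\log n\log(n/\varepsilon)}{\varepsilon^2}\Big).$$
Since $\sum_t(t+1)^52^{-t}$ converges, $\beta(A_i)\le KB_i$ for all $i\le i^*$, with $K=O(K')$.

**Probability of continuing.** Let $\mathsf L$ be the least $l\ge0$ with $\operatorname{cost}(T)\le B_l$. It is a function of $\tau$, and $B_{\mathsf L}\le2\operatorname{cost}(T)$. Fix $i<i^*$. For each $l\le i$, apply Proposition 4.6 to $A_i$ and the block indexed by $(l,i-l)$. This gives
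$$D_{A_i}\le\sum_{l\le i}\Xi_l+Z,\qquad Z=\mathbf 1\{\mathsf L>i\}+\sum_{l\le i}\mathbf 1\{\mathsf L=l\}\mathbf 1_{F_l}.$$
The conditional mean of $\sum_l\Xi_l$ is at most $\sum_t\varepsilon/(12(t+1)^2)\le\varepsilon/6$. By Lemma 4.3, $Q_{A_i}<1$ therefore forces $\mathbb E_y[Z\mid M_{A_i}]>\varepsilon/6$. Markov's inequality gives
$$\mathbb P_y(Q_{A_i}<1)\le\frac6\varepsilon\,\mathbb E_yZ\le\frac6\varepsilon\,\mathbb E_y\big[4^{-(i-\mathsf L)_+}\big].$$

**Expected cost.** For every $l$ we have $\sum_{i\ge0}B_{i+1}4^{-(i-l)_+}\le6B_l$. Hence
$$\mathbb E_y\operatorname{cost}(S)\le\beta(A_0)+\sum_{i<i^*}\beta(A_{i+1})\,\mathbb P_y(Q_{A_i}<1)\le K\Big(1+\frac{72}\varepsilon\Big)\mathbb E_y\operatorname{cost}(T).$$

**Computation.** The ranking uses $O((i^*+1)^2)$ blocks. Each takes one greedy pass for Lemma 4.4, and $O(n\log n)$ phases of $10G$ runs for Lemma 4.5. Both $i^*$ and $G$ are polynomial in the input length.

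**Zero probabilities.** Mix every $p_{jy}$ with the uniform law, giving the latter weight $\alpha>0$. There are finitely many rankings, so one ranking $\sigma$ works along a sequence $\alpha\to0$. Now fix $T$. A cascade along $\sigma$ is described by the conditional law of its stopping time and output given the full answer vector. These laws form a compact polytope that does not depend on $\alpha$. All the required inequalities are continuous in this law and in $\alpha$, so any limit point of the cascades satisfies them at $\alpha=0$. ∎

### A.7 Proof of Theorem 4.7

**(a)** Under state $Y$, expert 0 answers the unordered pair $\{Y,Z\}$, where $Z$ is uniform on $[n]\setminus\{Y\}$. For each ordered pair $(u,w)$ of distinct states, there are $K$ binary experts of *type* $(u,w)$. Such an expert fires with probability $\frac12$ under $u$, never under $w$, and with probability $\alpha=n^{-2}$ under any other state.

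The strategy $T$ consults expert 0 and learns a pair $\{u,w\}$. It then alternates between types $(u,w)$ and $(w,u)$ until an expert fires, which identifies the state. If none fires, it guesses. Its expected cost is at most 5 and its error is at most $2^{-K}$.

Consider a cascade with expected cost below $n(n-1)/16$, and let $N=\lfloor n(n-1)/4\rfloor$. Under the uniform prior, $(Y,Z)$ is a uniform ordered pair, independent of the ranking. Each of the following events has probability at most $\frac14$:

- The cascade consults more than $N$ experts, by Markov's inequality.
- One of the first $N$ experts has type $(Y,Z)$.
- One of the first $N$ experts has a type $(u,Z)$ with $u\ne Y$ and fires, since $N\alpha\le\frac14$.

Let $\mathcal G$ be the event that the cascade consults at most $N$ experts and sees no expert of a type $(\cdot,Z)$ fire. Then $\mathbb P(\mathcal G)\ge\frac14$.

Fix the ranking and the cascade's seed. A *view* $h$ consists of the pair $\{y,z\}$ and the answers read. Suppose that $h$ together with $Y=y$ lies in $\mathcal G$. Every binary answer in $h$ then has probability at least $\alpha$ under $z$, and the pair itself is equally likely under $y$ and $z$. Thus
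$$\min\{\mathbb P(h,Y=y),\ \mathbb P(h,Y=z)\}\ge\alpha^N\,\mathbb P(h,Y=y).$$
On each view, the output is wrong for at least one of the two states. Each view occurs in $\mathcal G$ with at most two states. Summing over views, and averaging over the ranking and seed, bounds the error below by $\alpha^N\mathbb P(\mathcal G)/2\ge\alpha^N/8$. This exceeds $\Lambda2^{-K}$ for large $K$.

**(b)** Label the states $0,1,2$. Let $J=\lfloor\varepsilon^{-1/6}/4\rfloor$, and assume $\varepsilon$ is small enough that $J\ge2$. Put
$$h=\frac1{2J},\qquad t_j=jh,\qquad a=\frac1{80J^4}.$$
Expert $j$ fires with probability $at_j^{\,y}$ under state $y$. Given a ranking, let $j^*$ be its last expert and $t=t_{j^*}$. The strategy $T$ consults $j^*$ and repeats its answer.

Let $u_y$ be the probability under $y$ that an $\varepsilon$-simulating cascade outputs "fired". Applying Definition 3.1 to both outputs gives $|u_y-at^y|\le\varepsilon$. Consider the linear functional
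$$\phi(u)=(h^2-t^2)u_0+2tu_1-u_2 .$$
It satisfies $\phi(1,s,s^2)=h^2-(s-t)^2$ and $|\phi(u)|\le3\|u\|_\infty$. Hence $\phi(u)\ge ah^2-3\varepsilon$.

For the opposite bound, write $u=\sum_m\pi(m)\mathbf p(m)$. Here $m$ is the full answer vector, $\mathbf p(m)=(\mathbb P_y(m))_y$, and $\pi(m)$ is the probability of the output "fired" given $m$. Let $m^0$ be the vector in which nobody fires, and $m^j$ the vector in which only $j$ fires. Then:

- $\phi(\mathbf p(m^0))\le h^2-(1-t)^2+3Ja\le-\frac18$.
- $\phi(\mathbf p(m^j))\le a\big(h^2-(t_j-t)^2\big)+3Ja^2$, and the first term is nonpositive for $j\ne j^*$.
- The remaining vectors have total probability at most $J^2a^2/2$ under each state.

Let $\pi^*$ be the probability that the cascade consults $j^*$ when all earlier experts are silent. Then $\pi(m^{j^*})\le\pi(m^0)+\pi^*$. Since $ah^2\le\frac18$, it follows that $\phi(u)\le\pi^*ah^2+5J^2a^2$. Comparing the two bounds gives
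$$\pi^*\ge1-20J^4a-\frac{12J^2\varepsilon}a=\frac34-960J^6\varepsilon\ge\frac12 .$$
The cascade's expected cost is at least $J\pi^*(1-Ja)\ge J/4$, whereas $T$ costs 1. ∎

### A.8 Proof of Corollary 4.8

Let $\hat P$ have the same marginal on $X$ as $P$, with the fitted model as its conditional law. Then $\Delta=\mathrm{KL}(P\|\hat P)\ge\int\big(\sqrt{dP}-\sqrt{d\hat P}\big)^2$. Put $\bar f=1+\gamma\beta([J])$. For any function $f$ with values in $[0,\bar f]$, the triangle inequality in $L^2$ gives
$$\Big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{\hat P}f}\Big|\le\sqrt{\bar f\Delta}.\tag{7}$$

Write $\hat{\mathcal R}$ for risks under $\hat P$. Theorem 4.1, applied at each $x$, and the optimality of $\hat S$ give $\hat{\mathcal R}_{\gamma/\Gamma}(\hat S)\le(1+\varepsilon)\hat{\mathcal R}_\gamma(T)$ for every $T$. Applying (7) to both sides, with seeds averaged out, yields
$$\sqrt{\mathcal R_{\gamma/\Gamma}(\hat S)}\le\sqrt{(1+\varepsilon)\mathcal R_\gamma(T)}+(1+\sqrt2)\sqrt{\bar f\Delta}.$$
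Square, and use $(s+s')^2\le(1+\varepsilon)s^2+(2/\varepsilon)s'^2$. ∎

### A.9 Proof of Theorem 5.1

**Upper bound.** As in Appendix A.6, it suffices to treat a positive pool and a deterministic $T$. We may assume that $T$ respects its budget on every answer vector, by truncating it on null histories.

Apply Lemma 4.4 to each budget $B_l$ with
$$v=\frac{\varepsilon^2}{48^2\log n},\qquad R=1+2\log\frac n\delta .$$
List these blocks in order of $l$, omitting repetitions and using $[J]$ as the block for $l=i^*$. Budgets below $B_0$ allow no consultation. For $B\ge B_0$, take the least $l$ with $B\le B_l$, and let $A$ be the prefix through block $\min\{l,i^*\}$. Its fee is $O(nRB/v)$, as required. If $l\ge i^*$, then $A=[J]$ and the policy simply runs $T$. Otherwise, use the open and closed pairs of block $l$.

The batch policy computes a maximum-likelihood state $\hat y$ from $M_A$. It then draws a leaf with probability proportional to
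$$q(\tau)=\min_{z:(\hat y,z)\ \rm open}\mathbb P_z(\tau\mid M_A).$$
Apply Lemma A.2(b) at the observed value of $M_A$, with $\hat y$ as the reference state. It gives
$$\sum_\tau q(\tau)=\mathbb E_{\hat y}\Big[\exp\Big(-\max_{z:(\hat y,z)\ \rm open}U_z\Big)\,\Big|\,M_A\Big]\ge1-\frac\varepsilon2\ge\frac1{1+\varepsilon}.$$
So whenever $(\hat y,y)$ is open, each leaf is drawn with probability at most $(1+\varepsilon)\mathbb P_y(\tau\mid M_A)$.

For a closed pair $(y,z)$, Lemma 4.4(b) gives
$$\mathbb P_y(\hat y=z)\le\mathbb P_y\Big(\sum_{j\in A}\ell_{jz}\le0\Big)\le\prod_{j\in A}\big(1-r_{jz}(\tfrac12)\big)\le e^{-(R-1)/2}=\frac\delta n .$$
A union bound over $z$ shows that the policy $(\varepsilon,\delta)$-simulates $T$.

**Lower bound.** Take $n$ unit-fee experts, where expert $j$ reports whether $Y=j$, and let $B=1$. A prefix of fewer than $n-1$ experts omits two indices $j$ and $j'$, so its answers coincide under these two states. The strategy that repeats expert $j$ always says yes under $j$ and no under $j'$. A simulation would have to give each of the two outputs probability at most $\delta<\frac12$, which is impossible. ∎
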